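\documentclass[12pt]{article}

\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\mc}{\mathcal}
\newcommand{\Ef}{\mathbb{E}}
\newcommand{\Pf}{\mathbb{P}}
\newcommand{\tree}{\mathbb{T}}
\newcommand{\ol}{\overline}
\newcommand{\ul}{\underline}

\title{An optimal Berry--Esseen bound for the maximum likelihood estimator of the transition rate under a $2$-state symmetric model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single binary trait evolves along a known phylogeny with $n$ tips under the $2$-state symmetric model.
Ho, Dinh, Matsen and Suchard proved, under two conditions on the tree, that the maximum likelihood estimator of the transition rate is consistent, with an error bound that decays more slowly than $n^{-1/20}$.
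We drop their first condition and determine the distribution of the error.
The estimator is asymptotically normal and efficient, and its standardized distribution function at $z$ is within $Ce^{-cz^2}/\sqrt n$ of the normal one.
The order $n^{-1/2}$ cannot be improved.
The bound holds at every interior value of the rate and requires no mixing condition, no balance and no lower bound on the edge lengths.
With $n$ replaced by the total length, it holds for every tree whose edges are bounded from above.
On such trees the estimator is asymptotically normal if and only if the total length diverges.
\end{abstract}

\section{Introduction}

Rates of trait evolution are usually estimated by the \emph{maximum likelihood estimator} (MLE), and the estimate is often reported with a standard error or a likelihood ratio test.
These rest on a normal approximation.
For independent observations the approximation is well understood, and its error has order $n^{-1/2}$ \citep{pfanzagl,pinelis}.
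A comparative study of one trait, however, observes a single realization of a process on a tree.
The values at the tips are dependent, and all ancestral values are hidden.

We consider a binary trait that switches between its states at a common rate $\mu$.
The closest earlier result is Theorem 1 of \citet{ho}.
It assumes that the edges are not too short, and that there are $\Omega(n)$ disjoint tip-to-tip paths with lengths in a fixed interval $[\ul d,\ol d]$.
It concludes that, with any prescribed probability below one, the error of the MLE is $\mc{O}(\sqrt{\log n}\,n^{-(2-\alpha)/6})$, where $\alpha>\log 2/\log(3/2)$.
The exponent is less than $1/20$, and no limit distribution is obtained.

Limit distributions are known in neighboring models.
For hidden Markov chains, \citet{bickel} prove asymptotic normality of the MLE, and \citet{han} gives central limit theorems with error estimates.
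\citet{weibel} proves asymptotic normality for hidden Markov models on the complete binary tree, with an observation at every vertex and a mixing rate below $1/2$.
For the present model, \citet{clancyA} and \citet{clancyB} control the root posterior and the derivatives of the likelihood when all edges are short and comparable, with a view to estimating branch lengths from many independent characters.
None of these settings includes a general phylogeny.
Such a tree may be unbalanced, may contain near-polytomies, and may have parts on both sides of the threshold for ancestral reconstruction \citep{evans}.

We prove a nonuniform Berry--Esseen bound of optimal order for the MLE under a weakened form of the second assumption of \citet{ho} alone.
Section \ref{sec:model} collects properties of the model.
Section \ref{sec:main} states and proves the bound.
Section \ref{sec:app} applies it to several classes of trees and shows that its order is sharp, and Section \ref{sec:practice} derives efficiency and confidence intervals.

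\section{Properties of the $2$-state symmetric model}
\label{sec:model}

Let $\tree$ be a known tree with $n\ge2$ tips, positive edge lengths $t_e$, and internal vertices of degree three.
A rooted bifurcating tree takes this form when its two root edges are merged, which does not change the likelihood \citep{felsenstein}.
We code the states as $\pm1$ and put $\theta_e=e^{-2\mu t_e}$.
The state at one vertex is uniform, and the two ends of each edge $e$ differ with probability $(1-\theta_e)/2$, independently over edges.
We observe the vector $Y$ of tip states, whose law is $P_\mu$.
With a dot for the derivative in $\mu$, the log-likelihood, score and Fisher information are
\[
\ell=\log P_\mu(Y),\qquad S=\dot\ell,\qquad I=I(\mu)=\Ef S^2=-\Ef\ddot\ell .
\]
All rates lie in a known interval $[\ul\mu,\ol\mu]\subset(0,\infty)$.
Unless a subscript indicates otherwise, expectations and the norms $\|X\|_k=(\Ef|X|^k)^{1/k}$ are taken at the rate at which the likelihood is evaluated.
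Positive constants $c,C,C_k$ may change from line to line.
They depend only on $\ul\mu,\ol\mu$, on their subscripts, and on the constants in Assumption \ref{ass} when it is in force.

The \emph{size} of a set of edges $A$ is
\[
L(A)=\sum_{e\in A}\min(t_e,1),\qquad\text{and}\qquad L=L(\tree)\le 2n .
\]
A \emph{subtree} is a connected set of edges $A$.
Its data $Y_A$ are the states at the tips of $\tree$ that it contains, if any, and $\ell_A$, $S_A$ are their log-likelihood and score.
A function $F$ is \emph{even} if $F(-y)=F(y)$ and \emph{odd} if $F(-y)=-F(y)$.
Likelihoods and their derivatives are even.
An even function of $Y_A$ depends only on which edges of $A$ have differing ends.
Hence \emph{even functions of edge-disjoint subtrees are independent}.

For a vector $a=(a_e)$ with $|a_e|\le1$, give edge $e$ the rate $\mu+\tau a_e$ and let $\partial_a$ be the derivative in $\tau$ at $0$.
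We write $\partial_B$ when $a$ is the indicator of a set $B$.
Let $Y^e$ be obtained from $Y$ by reversing all states on one side of $e$, and put $\Delta_eF=F(Y^e)-F(Y)$.
The side does not matter if $F$ is even.
When a root has been chosen, we reverse the side away from it.

\begin{lemma}[Reversal identities]
\label{lem:flip}
Let $R_e=P_\mu(Y^e)/P_\mu(Y)$ and $u_e=\Delta_eS$. Then
\begin{equation}
\partial_B\ell=\sum_{e\in B}t_e(R_e-1),\qquad \Ef[R_eF(Y)]=\Ef F(Y^e),
\label{eq:flip}
\end{equation}
and the same holds within any subtree. For every continuously differentiable $f$,
\begin{equation}
\Ef[Sf(S)+\ddot\ell f'(S)]=\sum_et_e\Ef[f(S+u_e)-f(S)-u_ef'(S+u_e)].
\label{eq:stein}
\end{equation}
In particular, $\dot I=-\sum_et_e\Ef u_e^2$.
\end{lemma}

\begin{lemma}[Comparison with complete data]
\label{lem:crude}
Let $A$ be a subtree, $B\subseteq A$ and $k\ge1$.
\begin{enumerate}
\item[(a)] $I\le CL$ and $\Ef_\mu(P_\nu/P_\mu)^2\le\exp\{CL(\nu-\mu)^2\}$.
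\item[(b)] $\|\partial_B^j\ell_A\|_k\le C_k(1+L(B))^{j/2}$ for $j=1,2,3$.
\item[(c)] If $e\in A$ and $t_e\ge1$, then $\|\Delta_e\partial_B\ell_A\|_k\le C_kt_e\theta_e(1+L(B))^{1/2}$.
\end{enumerate}
\end{lemma}

Let $p$ be a point of a subtree $A$, other than a tip, and let $\sigma_p$ be its state. Define
\[
m=\Ef[\sigma_p\mid Y_A]=\tanh h,\qquad w=\sqrt{1-m^2}=\frac1{\cosh h},\qquad x=\Ef m^2,\qquad Z=\Ef w .
\]
The functions $m$ and $h$ are odd, and $1-x\le Z\le\sqrt{1-x}$.
The next lemma records standard facts from the theory of ancestral reconstruction \citep[see][]{evans,abbe}.

\begin{lemma}[Joining two subtrees]
\label{lem:join}
Let $A$ be the union of edge-disjoint subtrees $A_1,A_2$ that meet at $p$, and let the subscript $i$ refer to the quantities at $p$ computed from $A_i$.
Then $h=h_1+h_2$ and
\begin{gather}
\ell_A=\ell_{A_1}+\ell_{A_2}+\phi,\qquad \phi=\log\cosh h-\log\cosh h_1-\log\cosh h_2,
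\label{eq:join}\\
\Ef[wF_1(Y_{A_1})F_2(Y_{A_2})]=\Ef[w_1F_1]\,\Ef[w_2F_2]\quad\text{for all }F_1,F_2,
\label{eq:product}\\
x\ge x_1+x_2(1-x_1)^2 .
\label{eq:gain}
\end{gather}
\end{lemma}

Following \citet{ho}, we cut the tree recursively into balanced parts.
We balance the size rather than the number of tips.

\begin{lemma}[Blocks]
\label{lem:blocks}
Every subtree $A$ with $L(A)>4$ can be split at a vertex into two subtrees of size at least $L(A)/4$.
Suppose $L>4$, and apply this repeatedly to $\tree$ until all parts have size at most $4$.
Call all the subtrees that occur, including $\tree$, \emph{blocks}, and the final ones \emph{terminal}.
Every block has size greater than $1$, and the following hold.
\begin{enumerate}
\item[(a)] Blocks with size in $[(4/3)^j,(4/3)^{j+1})$, said to be of \emph{class} $j$, are edge-disjoint. So a block $A$ contains at most $(3/4)^jL(A)$ of them.
\item[(b)] For $4\le b<L$, the maximal blocks of size at most $b$ form a partition $\mc P(b)$ of the edges into at most $4L/b$ parts. At most $4L/b$ blocks have size greater than $b$.
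\item[(c)] For subtrees $D\subseteq A$, let $N_A(D)$ be $L(D)$ plus the number of edges of $A\setminus D$ that touch $D$. Then $\sum_DN_A(D)\le7L(A)$ for any family of edge-disjoint blocks $D$ inside a block $A$.
\end{enumerate}
\end{lemma}

These four lemmas are proved in Appendix \ref{sec:proofs}.
We write $\phi_A$ for the term $\phi$ in \eqref{eq:join} that arises when the block $A$ is split.

\section{Normal approximation of the MLE of the transition rate}
\label{sec:main}

Let $\mu^*$ be the true rate, let $\hat\mu=\hat\mu(Y)$ be any maximizer of $\ell$ over $[\ul\mu,\ol\mu]$, and let $\Phi$ be the standard normal distribution function.
We need one condition on the tree, with constants $\kappa,\ol d>0$.

\begin{assumption}
\label{ass}
There is a family of edge-disjoint tip-to-tip paths, each of length at most $\ol d$, whose lengths add up to at least $\kappa L$.
\end{assumption}

Since $L\le2n$, Assumption 2 of \citet{ho} implies Assumption \ref{ass}.
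It also forces $L$ to be of order $n$.
Their Assumption 1, on short edges, will not be needed.

\begin{thm}
\label{thm:main}
Under Assumption \ref{ass}, for all $\mu^*\in[\ul\mu,\ol\mu]$ and $r\ge0$,
\begin{equation}
\Pf_{\mu^*}(|\hat\mu-\mu^*|\ge r)\le Ce^{-cLr^2},
\label{eq:tail}
\end{equation}
and $cL\le I(\mu^*)\le CL$.
If $\mu^*\in[\ul\mu+\eta,\ol\mu-\eta]$ for some $\eta>0$, then
\begin{equation}
\left|\Pf_{\mu^*}\left(\sqrt{I(\mu^*)}\,(\hat\mu-\mu^*)\le z\right)-\Phi(z)\right|\le\frac{C_\eta\,e^{-cz^2}}{\sqrt L}
\qquad\text{for all }z\in\mathbb R .
\label{eq:main}
\end{equation}
\end{thm}

The tail bound \eqref{eq:tail} already replaces the rate of \citet{ho} by $n^{-1/2}$, and it has a short proof by a classical method.
The substance of the theorem is \eqref{eq:main}.
We use \eqref{eq:stein} as a Stein identity.
It shows that the score is nearly normal provided that $-\ddot\ell$ is close to $I$ and the jumps $u_e$ are mostly bounded.
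Both facts come from one estimate (Lemma \ref{lem:stable}): on any subtree of size $N\ge1$, the first two derivatives of $h$ are at most of order $N^{1/6}$ and $N^{1/3}$ in suitable weighted norms.
This growth is slow enough to be summed over the blocks (Lemmas \ref{lem:observed} to \ref{lem:jumps}), and so no mixing condition is required.
A change of measure then carries the normal approximation from the score to the MLE.

\subsection{Lower bound on information}

We combine the independent contrasts of \citet{ho} with the likelihood ratio method of \citet{ibragimov}.

\begin{lemma}
\label{lem:lower}
Under Assumption \ref{ass}, $I\ge cL$ and \eqref{eq:tail} holds.
\end{lemma}

\begin{proof}
The ends of a path of length $d\le\ol d$ differ with probability $q_\mu=(1-e^{-2\mu d})/2\le\ol\mu d$, and $|q_\mu-q_\nu|\ge cd|\mu-\nu|$.
Thus $(\sqrt{q_\mu}-\sqrt{q_\nu})^2\ge cd(\mu-\nu)^2$.
These events are independent for edge-disjoint paths, and passing to a statistic can only increase the Hellinger affinity.
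Hence $\Lambda(\nu)=P_\nu(Y)/P_\mu(Y)$ satisfies
\[
\Ef_\mu\Lambda(\nu)^{1/2}\le e^{-cL(\nu-\mu)^2}.
\]
The left side is $1-I(\mu)(\nu-\mu)^2/8+o((\nu-\mu)^2)$, so $I\ge cL$.
By the Cauchy--Schwarz inequality and Lemma \ref{lem:crude}(a),
\[
\Ef_\mu\Lambda(\nu)^{3/4}\le e^{-cL(\nu-\mu)^2},\qquad
\Ef_\mu\Big|\frac{d}{d\nu}\Lambda(\nu)^{3/4}\Big|\le\big(I(\nu)\,\Ef_\mu\Lambda(\nu)^{1/2}\big)^{1/2}\le C\sqrt L\,e^{-cL(\nu-\mu)^2}.
\]
If $\hat\mu\ge\mu+r$, then
$1\le\Lambda(\hat\mu)^{3/4}\le\Lambda(\mu+r)^{3/4}+\int_{\mu+r}^{\ol\mu}|\frac{d}{d\nu}\Lambda(\nu)^{3/4}|\,d\nu$.
The right side has mean at most $Ce^{-cLr^2}$.
The lower tail is treated in the same way.
\end{proof}

\subsection{Upper bound on the uncertainty}

The results of this subsection and the next do not use Assumption \ref{ass}.
We measure derivatives of $h$ with the weight $w$, which factorizes by \eqref{eq:product}.
This weight comes from \citet{abbe}, who use it to prove contraction on regular and Poisson trees outside a window of parameters.
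Here we allow growth, and bound it by a small power of the size for all trees and all rates.

\begin{lemma}[Sensitivity of the posterior]
\label{lem:stable}
Let $A$ be a subtree, rooted at a vertex $p$ that is not a tip and meets at most two edges of $A$.
Let $D\subseteq A$ be a subtree containing $p$ with $N=N_A(D)\ge1$, and let $a$ vanish outside $D$.
For $h$ computed at $p$ from $A$, put
\[
f=\partial_ah,\qquad g=\partial_a^2h,\qquad \Gamma=\sum_{e\in D}t_e\sinh^2(\Delta_eh/2).
\]
Then, for every integer $k\ge1$,
\[
\Ef[wf^{2k}]\le C_kN^{k/3},\qquad \Ef[w\Gamma^k]\le C_kN^{k/3},\qquad \Ef[wg^{2k}]\le C_kN^{2k/3}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the recursion.}
Let a point $y$ move up through $D$ towards $p$, and compute $m,h,w,x,Z,f,g,\Gamma$ at $y$ from the part of $A$ below $y$.
Let $N_y$ be the size of the part of $D$ below $y$, plus the number of edges of $A\setminus D$ below $y$ that touch $D$.
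In $\Gamma$ and $N_y$, the edge containing $y$ is counted with the length of its part below $y$.
Thus $N_y\le N$.

The recursion starts at two kinds of points.
At the upper end of an edge of $A\setminus D$ that touches $D$, we have $N_y=1$ and $f=g=\Gamma=0$.
At the lower end of an edge of $D$ with nothing below it, we have $N_y=0$.
If that end is not a tip, then again $f=g=\Gamma=0$.
If it is a tip, then $|m|=e^{-2\mu t}$ at distance $t$ above it, so $f,g,\Gamma$ stay bounded and $w\to0$ as $t\to0$.
In every case, the three weighted moments start from $0$.

Where two branches join, each of $h,f,g,\Gamma,N_y$ is the sum of its values on the two branches.
Along an edge $e\in D$, write a prime for the upward derivative and put $s=\sinh^2h$.
Since $m'=-2\mu m$,
\begin{equation}
h'=-\mu\sinh2h,\qquad w'=2\mu sw,\qquad x'=-4\mu x,\qquad Z'=2\mu\Ef[ws].
\label{eq:flow}
\end{equation}

\emph{Step 2: a majorant.}
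Set $\lambda=15\mu/4$ and
\[
\Psi=x^{8/9}N_y^{1/3},\qquad U=Z+x-1,\qquad V=\Psi+\epsilon U .
\]
We claim that, for a small enough constant $\epsilon>0$,
\begin{equation}
V'\ge-\lambda V+\epsilon Z'\ \text{ on edges},\qquad
V\ge Z_2V_1+Z_1V_2+\epsilon N^{-1/3}\Psi_1\Psi_2\ \text{ at joins}.
\label{eq:super}
\end{equation}
First, $0\le U\le\min(x,Z)$, and
\begin{equation}
U+x(1-x)\le C\Psi .
\label{eq:U}
\end{equation}
Inequality \eqref{eq:U} is clear if $N_y\ge1$, or if no tip lies below $y$.
Otherwise a tip lies below $y$ within distance $N_y<1$.
Then $x\ge e^{-4\mu N_y}$, and both terms on the left are at most $\sqrt{1-x}\le\sqrt{4\mu N_y}$.

On an edge,
\[
\Psi'+\lambda\Psi=x^{8/9}\Big(\tfrac{7}{36}\mu N_y^{1/3}+\tfrac13N_y^{-2/3}N_y'\Big)\ge cx,
\]
because $N_y'=1$ whenever $N_y<1$.
As $U'=Z'-4\mu x$, the first part of \eqref{eq:super} follows.

At a join, label the branches so that $x_1\ge x_2$.
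By \eqref{eq:gain}, the convexity of $x^{4/3}$, and the bounds $Z_i^{3/2}\le(1-x_i)^{3/4}\le1-\frac34x_i$ and $x_2^{4/3}\le x_1^{1/3}x_2$,
\[
x^{4/3}-Z_2^{3/2}x_1^{4/3}-Z_1^{3/2}x_2^{4/3}
\ge x_1^{1/3}x_2\Big[\tfrac43(1-x_1)^2+\tfrac32x_1-1\Big]\ge\tfrac5{64}\,x_1^{1/3}x_2 .
\]
Now $x_1^{1/3}x_2\ge\max(x_2x_1^{4/3},x_2^{4/3})$, and $(Z+\delta)^{3/2}\le Z^{3/2}+3\delta$ for $Z,\delta\in[0,1]$. Therefore
\[
x^{4/3}\ge\big(Z_2+\tfrac{x_2}{100}\big)^{3/2}x_1^{4/3}+\big(Z_1+\tfrac1{100}\big)^{3/2}x_2^{4/3}.
\]
Since $N_y$ is additive, H\"older's inequality with exponents $3/2$ and $3$ gives
\[
\Psi\ge Z_2\Psi_1+Z_1\Psi_2+\tfrac1{100}(x_2\Psi_1+\Psi_2).
\]
Next, $Z=Z_1Z_2$ by \eqref{eq:product}. With $Z_2\ge1-x_2$ and \eqref{eq:gain}, this yields
\[
Z_2U_1-U=(1-x)-Z_2(1-x_1)\le x_2x_1(1-x_1).
\]
So $U\ge Z_2U_1+Z_1U_2-C(x_2\Psi_1+\Psi_2)$ by \eqref{eq:U}.
Since $N^{-1/3}\Psi_1\Psi_2\le\Psi_2$, the second part of \eqref{eq:super} holds for small $\epsilon$.

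We obtain a comparison principle.
Suppose that a function $M$ of $y$ starts from $0$ and satisfies, for some $K>0$,
\begin{equation}
M'\le-\lambda M+KZ'\ \text{ on edges},\qquad
M\le Z_2M_1+Z_1M_2+KN^{-1/3}\Psi_1\Psi_2\ \text{ at joins}.
\label{eq:sub}
\end{equation}
The inequality $M\le KV/\epsilon$ holds at the starting points, and by \eqref{eq:super} it is preserved along edges and at joins.
Hence $M\le CK\Psi$ everywhere.

\emph{Step 3: the moments along an edge.}
Differentiating the first equation of \eqref{eq:flow} in the direction $a$ gives
\begin{align*}
f'&=-2\mu(1+2s)f-a_e\sinh2h,\\
g'&=-2\mu(1+2s)g-4\mu f^2\sinh2h-4a_e(1+2s)f .
\end{align*}
We have $2\mu s-4k\mu(1+2s)\le-\lambda-\mu(1+s)/4$, $\sinh2h=2(1+s)m$, and $(1+s)m^{2k}\le s$.
Young's inequality, applied to $|m||f|^{2k-1}$ and to $(f^2+|f|)|g|^{2k-1}$, therefore gives
\begin{align}
(wf^{2k})'&\le-\lambda wf^{2k}-\tfrac\mu8(1+s)wf^{2k}+C_kws,
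\label{eq:f}\\
(wg^{2k})'&\le-\lambda wg^{2k}+C_k(1+s)w(f^{2k}+f^{4k}).
\label{eq:g}
\end{align}
For a term of $\Gamma$, let $\tilde h$ be the value of $h$ on the reversed data and put $\gamma=\sinh^2((\tilde h-h)/2)$.
Both $h$ and $\tilde h$ solve the first equation of \eqref{eq:flow}, so
\[
\gamma'=-\mu\big[2\cosh(h+\tilde h)+\cosh2h+\cosh2\tilde h\big]\gamma\le-\mu(4+2s)\gamma .
\]
For the edge containing $y$ we have $\tilde h=-h$ and $\gamma=s$.
Thus $\Gamma'\le-\mu(4+2s)\Gamma+s$, and
\begin{equation}
(w\Gamma^k)'\le-\lambda w\Gamma^k+ws\big[k\Gamma^{k-1}-2(k-1)\mu\Gamma^k\big]\le-\lambda w\Gamma^k+C_kws .
\label{eq:Gamma}
\end{equation}

\emph{Step 4: induction on $k$.}
Let $M^{(k)}$ denote one of $\Ef[wf^{2k}]$, $\Ef[w\Gamma^k]$ and $\Ef[wg^{2k}]$.
At a join, expand the power and apply \eqref{eq:product}.
Odd powers of $f_i$ and $g_i$ contribute nothing, since these functions are odd. Hence
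\begin{equation}
M^{(k)}\le Z_2M^{(k)}_1+Z_1M^{(k)}_2+4^k\sum_{0<j<k}M_1^{(j)}M_2^{(k-j)} .
\label{eq:vertex}
\end{equation}
For $f$ and $\Gamma$ we claim that $M^{(k)}\le C_kN^{(k-1)/3}\Psi$.
If this holds for all smaller orders, then \eqref{eq:f}, \eqref{eq:Gamma} and \eqref{eq:vertex} give \eqref{eq:sub} with $K=C_kN^{(k-1)/3}$, and the claim follows.

For $g$ we claim that $M^{(k)}\le C_kN^{(2k-1)/3}\Psi$.
Take $M=\Ef[w(g^{2k}+\beta_k f^{2k}+\beta_k f^{4k})]$, with the constant $\beta_k$ so large that the middle term of \eqref{eq:f}, at orders $k$ and $2k$, cancels the last term of \eqref{eq:g}.
Then $M'\le-\lambda M+C_kZ'$.
By the bounds for $f$ and the induction hypothesis for $g$, all cross terms at a join are at most $C_kN^{(2k-2)/3}\Psi_1\Psi_2$.
So \eqref{eq:sub} holds with $K=C_kN^{(2k-1)/3}$, which proves the claim.
The lemma follows because $\Psi\le N^{1/3}$.
\end{proof}

\begin{lemma}[Observed information]
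\label{lem:observed}
Let $L>4$ and $k\ge2$. For every non-terminal block $A$ and every direction $a$,
\begin{equation}
\|\partial_a\phi_A\|_k\le C_kL(A)^{1/6},\qquad \|\ddot\phi_A\|_k\le C_kL(A)^{1/3}.
\label{eq:toll}
\end{equation}
Moreover, $\|\ddot\ell+I\|_k\le C_k\sqrt L$.
\end{lemma}

\begin{proof}
By \eqref{eq:join},
\[
\partial_a\phi_A=\sum_{i=1}^2(m-m_i)\partial_ah_i,\qquad
\ddot\phi_A=w^2(\dot h_1+\dot h_2)^2+\sum_{i=1}^2\big[(m-m_i)\ddot h_i-w_i^2\dot h_i^2\big].
\]
The law of total variance for $\sigma_p$ gives $\Ef[(m-m_i)^2+w^2\mid Y_{A_i}]=w_i^2\le w_i$.
Since $|m-m_i|\le2$ and $w\le1$, for every integer $j\ge1$ we get
\[
\Ef(\partial_a\phi_A)^{2j}\le C_j\sum_i\Ef[w_i(\partial_ah_i)^{2j}],\qquad
\Ef\ddot\phi_A^{2j}\le C_j\sum_i\Ef[w_i(\dot h_i^{4j}+\ddot h_i^{2j})].
\]
Lemma \ref{lem:stable}, with both of its subtrees equal to $A_i$, proves \eqref{eq:toll}.

For independent centered variables, the Marcinkiewicz--Zygmund inequality implies
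\begin{equation}
\Big\|\sum_iX_i\Big\|_k\le C_k\Big(\sum_i\|X_i\|_k^2\Big)^{1/2}.
\label{eq:MZ}
\end{equation}
Now $\ddot\ell$ is the sum of $\ddot\ell_B$ over terminal blocks and of $\ddot\phi_A$ over the other blocks.
The terminal terms are independent, and by Lemma \ref{lem:crude}(b) their centered sum has norm at most $C_k\sqrt L$.
The terms $\ddot\phi_A$ of class $j$ are also independent, and their centered sum has norm at most
\[
C_k\big[(3/4)^jL\,(4/3)^{2j/3}\big]^{1/2}=C_k(3/4)^{j/6}\sqrt L .
\]
Summing over $j\ge0$ gives the result.
\end{proof}

\subsection{Concentration bound}

We turn to the jumps $u_e=\Delta_eS$.
For a vector $v$ indexed by a set of edges, put
\[
Q(v)=\sum_et_e(v_e^2+|v_e|^3).
\]
For $b\ge4$, let $B_b(e)$ be the largest block of size at most $b$ that contains $e$.
For a block $A$ and $e\in A$, define
\[
u^A_e=\Delta_eS_A,\qquad F^{A,b}_e=\Delta_e\partial_{A\setminus B_b(e)}\ell_A .
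\]
Thus $F^{A,b}_e$ is the part of $u_e^A$ contributed by the edges outside $B_b(e)$.

\begin{lemma}
\label{lem:far}
Let $L>4$. For every block $A$, $b\ge4$ and $k\ge1$,
\[
\|Q(F^{A,b})\|_k\le C_kL(A)b^{-1/6},\qquad \|Q(u^A)\|_k\le C_kL(A).
\]
In particular, $|\dot I|\le CL$.
\end{lemma}

\begin{proof}
We may take $k$ to be an even integer. Let $r\in\{2,3\}$.
Consider a block $D\subseteq A$ that is split at $p$ into $D_1$ and $D_2$.
Put $v^D_e=\Delta_e\partial_{D_2}\ell_A$ for $e\in D_1$, $v^D_e=\Delta_e\partial_{D_1}\ell_A$ for $e\in D_2$, and $v_e^D=0$ elsewhere.
Then $F^{A,b}$ is the sum of $v^D$ over the blocks $D\subseteq A$ with $L(D)>b$.

To bound $v^D$, split all of $A$ at $p$ into subtrees $A_1\supseteq D_1$ and $A_2\supseteq D_2$.
In the notation of Lemma \ref{lem:join}, $\partial_{D_2}\ell_A=\partial_{D_2}\ell_{A_2}+(m-m_2)\partial_{D_2}h_2$.
A reversal at $e\in D_1$, on the side away from $p$, leaves $Y_{A_2}$ unchanged. Therefore
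\[
v_e^D=\Delta_em\cdot\partial_{D_2}h_2,\qquad e\in D_1 .
\]
From $m=\tanh(h_1+h_2)$ we get $|\Delta_em|\le\min(2,w|\sinh\Delta_eh_1|)$, and hence $|\Delta_em|^r\le Cw\sinh^2(\Delta_eh_1/2)$.
So
\[
\sum_{e\in D_1}t_e|v_e^D|^r\le Cw\,\Gamma_1|\partial_{D_2}h_2|^r,
\]
where $\Gamma_1$ is the variable $\Gamma$ of Lemma \ref{lem:stable} for $D_1\subseteq A_1$.
By $w^k\le w$, \eqref{eq:product} and Lemma \ref{lem:stable}, the $k$-norm of the right side is at most $C_kN_A(D_1)^{1/3}N_A(D_2)^{r/6}$.
Adding the same bound for $D_2$ gives
\[
\Big\|\sum_et_e|v_e^D|^r\Big\|_k\le C_k\big(N_A(D_1)+N_A(D_2)\big)^{5/6}.
\]

Let $v^{(j)}$ be the sum of $v^D$ over the blocks $D\subseteq A$ of class $j$ with $L(D)>b$.
These vectors have disjoint supports. By concavity and Lemma \ref{lem:blocks}(a),(c),
\[
\Big\|\sum_et_e|v_e^{(j)}|^r\Big\|_k\le C_k\big[(3/4)^jL(A)\big]^{1/6}\big[7L(A)\big]^{5/6}\le C_k(3/4)^{j/6}L(A).
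\]
The $r$th root of the left side is a norm of $v^{(j)}$.
Summing these norms over the $j$ with $(4/3)^{j+1}>b$ proves the first bound.

For the second, $u_e^A=F_e^{A,4}+\Delta_e\partial_B\ell_A$, where $B$ is the terminal block containing $e$.
There are at most $L(A)$ terminal blocks in $A$, so it suffices to show that $\sum_{e\in B}t_e|\Delta_e\partial_B\ell_A|^r$ has bounded $k$-norm.
The block $B$ has at most four edges with $t_e\ge1$, and these are covered by Lemma \ref{lem:crude}(c).
The set $B_0$ of its other edges has total length at most $4$.
By Jensen's inequality, \eqref{eq:flip} within $A$, and Lemma \ref{lem:crude}(b),
\[
\Ef\Big(\sum_{e\in B_0}t_e|\Delta_e\partial_B\ell_A|^r\Big)^k
\le C_k\sum_{e\in B_0}t_e\Ef|\Delta_e\partial_B\ell_A|^{rk}
\le C_k\Ef\big[(8+\partial_{B_0}\ell_A)|\partial_B\ell_A|^{rk}\big]\le C_k .
\]
Finally, $|\dot I|\le\Ef Q(u)$ by Lemma \ref{lem:flip}.
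\end{proof}

To reach the order $L^{-1/2}$ in the normal approximation, we need to replace these moment bounds by a deterministic bound, outside a small set of edges.

\begin{lemma}[Concentration of the jumps]
\label{lem:jumps}
Let $L>4$. There is a set of edges $\mc E=\mc E(Y)$ such that
\[
\sum_{e\notin\mc E}t_e(u_e^2+|u_e|^3)\le CL\quad\text{for every }Y,
\qquad\text{and}\qquad
\Ef\sum_{e\in\mc E}t_eu_e^2\le C\sqrt L .
\]
\end{lemma}

\begin{proof}
Put $b=L^{1/30}$.
If $b<4$, let $\mc E$ consist of all edges and use Lemma \ref{lem:far}.
Otherwise $\mc P(b)$ refines $\mc P(L/b)$.
For $B\in\mc P(b)$ contained in $A\in\mc P(L/b)$, put
\[
X_B=\partial_B(\ell-\ell_A)=\sum_{D:\,L(D)>L/b}\partial_B\phi_D .
\]
For $e\in B$ we then have
\[
u_e=v_e+\Delta_eX_B,\qquad\text{where}\qquad v_e=u_e^A+F_e^{\tree,b}-F_e^{A,b}.
\]
We make three estimates.

First, $Q(v)\le9\big[\sum_AQ(u^A)+Q(F^{\tree,b})+\sum_AQ(F^{A,b})\big]$, with sums over $\mc P(L/b)$.
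The variables $Q(u^A)$ are even functions of edge-disjoint subtrees, so they are independent.
By Lemma \ref{lem:far} and \eqref{eq:MZ}, their sum has mean at most $CL$ and centered $k$-norm at most $C_kLb^{-1/2}$.
The other terms have $k$-norm at most $C_kLb^{-1/6}$.
Markov's inequality with $k=180$ gives a constant $K$ with $\Pf(Q(v)>KL)\le C/L$.
Since $\|Q(u)\|_2\le CL$,
\begin{equation}
\Ef[Q(u);\,Q(v)>KL]\le C\sqrt L .
\label{eq:bad}
\end{equation}

Second, there are at most $L$ edges with $t_e>b$, and Lemma \ref{lem:crude}(c) gives
\begin{equation}
\sum_{e:\,t_e>b}t_e\Ef u_e^2\le CL^2\sup_{t>b}t^3e^{-4\mu t}\le C .
\label{eq:long}
\end{equation}

Third, let $H_B=\sum_{e\in B,\,t_e\le b}t_e(1+R_e)$.
The edges in this sum have total length at most $b^2$, so $\|H_B\|_{30}\le Cb^2$ by \eqref{eq:flip} and Lemma \ref{lem:crude}(b).
Hence $\|\max_BH_B\|_2\le CL^{1/30}b^2=Cb^3$.
For any signs $\varepsilon_B$, the sum $\sum_B\varepsilon_BX_B$ consists of at most $4b$ terms $\partial_a\phi_D$, where $a_e=\varepsilon_B$ on $B$.
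By \eqref{eq:toll} its $4$-norm is at most $CbL^{1/6}$.
Averaging over independent uniform signs and using Jensen's inequality gives $\|\sum_BX_B^2\|_2\le Cb^2L^{1/3}$.
Therefore, by \eqref{eq:flip},
\begin{equation}
\sum_B\sum_{e\in B,\,t_e\le b}t_e\Ef(\Delta_eX_B)^2\le2\,\Ef\sum_BH_BX_B^2\le Cb^5L^{1/3}=C\sqrt L .
\label{eq:near}
\end{equation}

If $Q(v)>KL$, let $\mc E$ consist of all edges.
Otherwise let it consist of the edges with $t_e>b$ or $|\Delta_eX_B|>|v_e|$.
Outside $\mc E$ we have $|u_e|\le2|v_e|$, which gives the first assertion.
The second follows from \eqref{eq:bad}, \eqref{eq:long} and \eqref{eq:near}.
\end{proof}

\subsection{Normal approximation of the score}

Identity \eqref{eq:stein} plays the role of the integration by parts formula in Stein's method for Poisson functionals \citep{peccati}.
We conclude with a smoothing argument in the manner of \citet{bolthausen}, in which the Kolmogorov distance appears on both sides of an inequality.

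\begin{lemma}
\label{lem:score}
Under Assumption \ref{ass}, at every rate $\mu\in[\ul\mu,\ol\mu]$,
\[
\delta:=\sup_z\big|\Pf(S/\sqrt I\le z)-\Phi(z)\big|\le C/\sqrt L .
\]
\end{lemma}

\begin{proof}
We may assume $L>4$. Put $W=S/\sqrt I$ and $W_e=W+u_e/\sqrt I$.
Fix $z$ and $H\ge1$. The constants below do not depend on $H$.
Let $g$ equal $1$ on $(-\infty,z]$, equal $0$ on $[z+H/\sqrt I,\infty)$, and be linear in between.
The equation
\[
f'(y)-yf(y)=g(y)-\textstyle\int g\,d\Phi
\]
has a solution with $|f|\le\sqrt{\pi/2}$ and $|f'|\le2$ \citep[Lemma 2.4]{chen}.
By this equation and the monotonicity of $g$, the oscillation of $f'$ between $W$ and $W_e$ is at most $C(1+|W|)|W_e-W|+|g(W_e)-g(W)|$.
Applying \eqref{eq:stein} to $f(\cdot/\sqrt I)$ and dividing by $\sqrt I$, we obtain
\[
\Big|\Ef g(W)-\int g\,d\Phi\Big|\le\frac{2\Ef|\ddot\ell+I|}{I}+\frac{C\,\Ef[(1+|W|)Q(u)]}{I^{3/2}}
+\frac1I\,\Ef\sum_et_e|u_e|\,|g(W_e)-g(W)| .
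\]
The first two terms are at most $C/\sqrt L$ by Lemmas \ref{lem:lower}, \ref{lem:observed} and \ref{lem:far}.
In the third, $|g(W_e)-g(W)|\le\min(1,|u_e|/H)$, so the edges of $\mc E$ contribute at most $C/\sqrt L$.

For the other edges, put $\zeta=\sqrt I\,|W-z|$.
If $\zeta>2H$, then $g(W_e)=g(W)$ unless $|u_e|\ge\zeta/2$. Hence
\[
|u_e|\,|g(W_e)-g(W)|\le\frac{u_e^2}{H}\,\mathbf 1\{\zeta\le2H\}+\frac{4|u_e|^3}{\zeta^2}\,\mathbf 1\{\zeta>2H\}.
\]
We have $\Pf(\zeta\le r)\le2\delta+r/\sqrt I$ for all $r>0$.
By Lemma \ref{lem:jumps}, the edges outside $\mc E$ therefore contribute at most
\[
\frac{C}{H}\,\Pf(\zeta\le2H)+C\int_{2H}^\infty\frac{\Pf(\zeta\le r)}{r^3}\,dr\le\frac{C\delta}{H}+\frac C{\sqrt L}.
\]
The indicator of a half-line lies between two such functions $g$, whose normal integrals differ by at most $H/\sqrt I$.
Thus $\delta\le C_0\delta/H+C_0H/\sqrt L$ for a constant $C_0\ge1$.
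Take $H=2C_0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

By Lemmas \ref{lem:crude}(a) and \ref{lem:lower}, only \eqref{eq:main} remains.
Write $I_*=I(\mu^*)$.
By \eqref{eq:tail}, the left side of \eqref{eq:main} is at most $Ce^{-c_0z^2}$ for some $c_0>0$.
So we may assume that $L$ exceeds a constant depending on $\eta$.
The same bound proves \eqref{eq:main} for $|z|\ge T$, where $T=(c_0^{-1}\log L)^{1/2}$.
Let
\[
J=\big[\mu^*-T/\sqrt{I_*},\ \mu^*+T/\sqrt{I_*}\big].
\]
For large $L$ we have $J\subset(\ul\mu,\ol\mu)$, and $\hat\mu$ is in the interior of $J$ except with probability $C/L$.

\paragraph{Concavity on $J$.}
Put $X(\tau)=\ddot\ell(\tau)+I_*$, and let $\tau,\nu\in J$ be within $r/\sqrt{I_*}$ of $\mu^*$.
Under $P_\tau$, Lemmas \ref{lem:observed}, \ref{lem:far} and \ref{lem:crude}(b) give $\|X(\tau)\|_k\le C_k(1+r)\sqrt L$ and $\|\dot X(\tau)\|_k\le C_kL^{3/2}$.
For $q\ge2$ and any $F$, H\"older's inequality and Lemma \ref{lem:crude}(a) give
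\[
\Ef_\nu|F|\le(\Ef_\tau|F|^q)^{1/q}\big(\Ef_\tau(P_\nu/P_\tau)^2\big)^{1/q}\le(\Ef_\tau|F|^q)^{1/q}e^{Cr^2/q}.
\]
Taking $q$ large, we find that for every $\epsilon>0$,
\begin{equation}
\Ef_\nu|X(\tau)|^k\le C_{k,\epsilon}L^{k/2}e^{\epsilon r^2},\qquad
\Ef_\nu|\dot X(\tau)|^k\le C_{k,\epsilon}L^{3k/2}e^{\epsilon r^2}.
\label{eq:transfer}
\end{equation}
Now $\sup_JX^4\le X(\mu^*)^4+4\int_J|X|^3|\dot X|$.
With $r=T$ and $\epsilon=c_0/4$, it follows that for all $\nu\in J$,
\begin{equation}
\Ef_\nu\sup_JX^4\le CTL^{5/2}L^{1/4}\le CL^3 .
\label{eq:sup}
\end{equation}
So the event $G=\{\sup_J|X|\le I_*/2\}$ has $\Pf_\nu(G^c)\le C/L$ for all $\nu\in J$.
On $G$ the score is strictly decreasing on $J$.
If in addition $\hat\mu$ is interior to $J$, then for $\nu\in J$ we have $\hat\mu>\nu$ exactly when $S(\nu)>0$.

\paragraph{Change of measure.}
Fix $|z|\le T$, and put $\nu=\mu^*+z/\sqrt{I_*}$ and $W=S(\nu)/\sqrt{I_*}$.
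Let $\mc H=(0,\infty)$ if $z\ge0$, and $\mc H=(-\infty,0]$ if $z<0$.
By the previous paragraph, the left side of \eqref{eq:main} is at most
\[
\big|\Pf_{\mu^*}(W\in\mc H,\,G)-\Phi(-|z|)\big|+C/L .
\]
Taylor's formula at $\nu$ gives
\[
\ell(\mu^*)-\ell(\nu)=-zW-\frac{z^2}2+\rho,\qquad \rho=\int_{\mu^*}^\nu(\tau-\mu^*)X(\tau)\,d\tau .
\]
On $G$ we have $|\rho|\le z^2/4$, and $zW\ge0$ when $W\in\mc H$.
Also $\Ef_\nu|\rho|\le Cz^2e^{z^2/8}/\sqrt L$ by \eqref{eq:transfer}.
With $\psi(y)=e^{-zy-z^2/2}\mathbf 1\{y\in\mc H\}$, we have $\Pf_{\mu^*}(W\in\mc H,G)=\Ef_\nu[\psi(W)e^\rho;G]$, and so
\[
\big|\Pf_{\mu^*}(W\in\mc H,\,G)-\Ef_\nu\psi(W)\big|\le e^{-z^2/4}\Ef_\nu|\rho|+\Pf_\nu(G^c)\le\frac{Cz^2e^{-z^2/8}}{\sqrt L}+\frac CL .
\]
By Lemma \ref{lem:far}, $|I(\nu)/I_*-1|\le C|z|/\sqrt L$.
By Lemma \ref{lem:score} at the rate $\nu$, the distribution function of $W$ under $P_\nu$ is therefore within $C(1+|z|)/\sqrt L$ of $\Phi$.
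The function $\psi$ has total variation at most $2e^{-z^2/2}$, and $\int\psi\,d\Phi=\Phi(-|z|)$. Hence
\[
\big|\Ef_\nu\psi(W)-\Phi(-|z|)\big|\le C(1+|z|)e^{-z^2/2}/\sqrt L .
\]
Finally, $1/L\le e^{-c_0z^2/2}/\sqrt L$ for $|z|\le T$.
Adding the errors proves \eqref{eq:main}. \qed

\section{Applications}
\label{sec:app}

\citet{ho} prove consistency when the edge lengths are bounded both from above and from below.
With an upper bound alone, we can say exactly when the MLE is asymptotically normal.

\begin{thm}[Trees with edges bounded from above]
\label{thm:bounded}
Every tree whose edges have length at most $\ol t$ satisfies Assumption \ref{ass} with $\kappa=1/4$ and $\ol d=32\max(1,\ol t)$.
For a sequence of such trees and any $\mu^*\in(\ul\mu,\ol\mu)$, the variable $\sqrt{I(\mu^*)}(\hat\mu-\mu^*)$ converges in law to $N(0,1)$ if and only if the total length tends to infinity.
\end{thm}

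\begin{proof}
Call an edge of a subtree $A$ \emph{useful} if it lies between two tips in $A$.
Choose a uniformly random subset of even cardinality among the tips in $A$, and select the edges that divide it into two odd parts.
Each useful edge is selected with probability $1/2$.
A vertex other than a tip meets zero or two selected edges, so the selected edges form disjoint tip-to-tip paths.
Thus some family of disjoint paths in $A$ covers half of the length of its useful edges.

If $L\le32$, apply this to $\tree$.
Otherwise apply it to each block of $\mc P(32)$.
In both cases all paths have length at most $\ol d$.
Call a vertex of a block \emph{deficient} if it is not a tip and has degree less than three in that block.
Each split raises the total number of deficient vertices, counted over the current blocks, by at most two.
By Lemma \ref{lem:blocks}(b) the final total is at most $L/4$.
The useless edges of a block form either the whole block or pendant subtrees without tips.
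In each of these, the vertices of degree three are fewer than the deficient vertices of degree one.
So there are at most two useless edges per deficient vertex, and at most $L/2$ in all.
The useful edges therefore have total length at least $L/2$, which gives $\kappa=1/4$.

The total length lies between $L$ and $\max(1,\ol t)L$, so Theorem \ref{thm:main} gives normality when it diverges.
If it is at most $K$ along a subsequence, then all tips are in state $+1$ with probability at least $e^{-\ol\mu K}/2$.
The law of $\hat\mu$ then has an atom of at least this mass, which rules out a normal limit.
\end{proof}

For a random tree with $n$ tips, let $\delta_n$ be the supremum over $z$ of the left side of \eqref{eq:main}, computed conditionally on the tree.

\begin{thm}[Random trees]
Let $\mu^*\in(\ul\mu,\ol\mu)$.
For the Yule process, and for a coalescent point process with independent node ages drawn from a fixed density on a bounded interval, $\delta_n=\mc O_{\Pf}(n^{-1/2})$.
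For Kingman's coalescent, $I(\mu^*)$ has order $\log n$ in probability and $\delta_n=\mc O_{\Pf}((\log n)^{-1/2})$.
\end{thm}

\begin{proof}
With probability tending to one, a Yule tree has at least $cn$ internal nodes with ages in a fixed interval $[c_1,c_2]\subset(0,\infty)$.
This is Corollary 4 of \citet{ane}, in the form used by \citet{ho}.
The length of a clade is at least the sum of its node ages, so the maximal clades of age at most $c_2$ have total length at least $cc_1n$.
The first paragraph of the previous proof, applied to these clades, verifies Assumption \ref{ass} with $\ol d=2c_2$, and $L$ has order $n$.

The coalescent point process has bounded height, and its total length has order $n$ by the law of large numbers.
Kingman's coalescent has $k$ lineages during independent exponential times of rate $\binom k2$.
So its height has mean at most $2$, and its total length has mean asymptotic to $2\log n$ and bounded variance.
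In both cases, apply Theorems \ref{thm:main} and \ref{thm:bounded} on the event that the height is at most a large constant.
\end{proof}

Kingman's coalescent lies outside the assumptions of \citet{ho}, since its total length is $o(n)$.
Our last example satisfies both of their assumptions, and shows that the order in \eqref{eq:main} is the best possible.

\begin{thm}[Sharpness]
Let $\mu^*\in(\ul\mu,\ol\mu)$.
For every even $n\ge4$ there is a tree with $n$ tips and all edges of length at least $1/2$, satisfying Assumption \ref{ass} with $\kappa=1/3$ and $\ol d=1$, for which the left side of \eqref{eq:main} is at least $c/\sqrt L$ at some $z$.
\end{thm}

\begin{proof}
Take $n/2$ cherries with pendant edges of length $1/2$, and give all other edges length $t\ge1$.
Then $n/2\le L\le3n/2$, and the cherries verify the assumption.
Fix $n$ and let $t\to\infty$.
The likelihood and its derivative converge, uniformly in $\mu$, to those of independent cherries.
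The limiting likelihood has a unique maximizer, which is a function of the number of cherries with differing tips.
This number is binomial, so it takes some value with probability at least $c/\sqrt n$.
Hence $\sqrt{I(\mu^*)}(\hat\mu-\mu^*)$ converges in law to a variable with an atom of at least that mass.
For large $t$, its Kolmogorov distance from $\Phi$ is at least one third of that mass.
\end{proof}

\section{Practical implication}
\label{sec:practice}

Theorem \ref{thm:main} shows that the usual standard error is the right one, and that no other estimator has a smaller local worst-case risk to first order.

\begin{cor}
Under the conditions of \eqref{eq:main}, the following hold for large $L$.
\begin{enumerate}
\item[(a)] $|\Ef_{\mu^*}\hat\mu-\mu^*|\le C_\eta/L$ and $|I(\mu^*)\,\Ef_{\mu^*}(\hat\mu-\mu^*)^2-1|\le C_\eta/\sqrt L$.
\item[(b)] Every estimator $\tilde\mu$ satisfies
$I(\mu^*)\sup_{|\nu-\mu^*|\le L^{-1/3}}\Ef_\nu(\tilde\mu-\nu)^2\ge1-CL^{-1/3}$,
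and for the MLE the left side is $1+\mc O(L^{-1/3})$.
\item[(c)] For fixed $q>0$, the interval $\hat\mu\pm q/\sqrt{I(\hat\mu)}$ covers $\mu^*$ with probability $2\Phi(q)-1+\mc O(L^{-1/2})$.
\item[(d)] As $L\to\infty$, $-\ddot\ell(\hat\mu)/I(\mu^*)\to1$ in probability, and $2[\ell(\hat\mu)-\ell(\mu^*)]$ converges in law to $\chi^2_1$.
\end{enumerate}
\end{cor}

\begin{proof}
Part (a) follows by integrating \eqref{eq:main} against $1$ and $2|z|$.

For (b), the van Trees inequality \citep{gill} bounds the Bayes risk from below by $(\int I\,d\pi+I_\pi)^{-1}$, where $I_\pi$ is the Fisher information of an absolutely continuous prior density that vanishes at the ends of its support.
The squared cosine prior on the given interval has $I_\pi\le CL^{2/3}$, and $|I(\nu)-I(\mu^*)|\le CL^{2/3}$ there by Lemma \ref{lem:far}.
This gives the lower bound. The statement about the MLE follows from (a).

For (c), let $W=\sqrt{I(\mu^*)}(\hat\mu-\mu^*)$ and $\hat W=\sqrt{I(\hat\mu)}(\hat\mu-\mu^*)$.
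Since $cL\le I\le CL$ and $|\dot I|\le CL$, we have $|\hat W-W|\le C\min(W^2,\hat W^2)/\sqrt L$.
So $\{|\hat W|\le q\}$ lies between the two events $\{|W|\le q\pm Cq^2/\sqrt L\}$, and \eqref{eq:main} applies.

Part (d) follows from \eqref{eq:sup} and a Taylor expansion of $\ell$ at $\hat\mu$.
\end{proof}

\section{Discussion}

Under Assumption \ref{ass}, one binary trait on a tree of size $L$ behaves, for inference on the transition rate, like an independent sample of size comparable to $L$.
This holds for the size of the error, for its limit law, and for the order of accuracy of that law.
In particular, the bound is uniform across the threshold for reconstructing the ancestral state.

Some questions remain.
Our constants are not explicit, so the theorem does not say how large a particular tree must be.
When the edge lengths are unbounded, we have shown that Assumption \ref{ass} and $L\to\infty$ are sufficient for normality, but we have not characterized normality.
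Finally, the factorization \eqref{eq:product} and the cancellation of odd terms in Lemma \ref{lem:stable} rely on having two symmetric states.
Models with unequal rates or more states would need a replacement for that lemma.

\appendix

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:flip}}

Let $P^0$ be the law of $Y$ given that the ends of $e$ agree. Then
\[
P_\mu(y)=\tfrac12(1+\theta_e)P^0(y)+\tfrac12(1-\theta_e)P^0(y^e).
\]
Hence $\partial_{\{e\}}P_\mu(y)=t_e\theta_e[P^0(y^e)-P^0(y)]=t_e[P_\mu(y^e)-P_\mu(y)]$, which is the first identity in \eqref{eq:flip}.
The second holds because $y\mapsto y^e$ is an involution.
Together they give
\[
\Ef[Sf(S)]=\sum_et_e\Ef[f(S+u_e)-f(S)].
\]
Differentiating the first identity gives $\ddot\ell=\sum_et_eR_eu_e$.
Since $u_e(Y^e)=-u_e(Y)$, we get $\Ef[\ddot\ell f'(S)]=-\sum_et_e\Ef[u_ef'(S+u_e)]$, and \eqref{eq:stein} follows.
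For $f(y)=y^2$, its left side is $\Ef[S^3+2S\ddot\ell]=\dot I$ and its right side is $-\sum_et_e\Ef u_e^2$.

\subsection{Proof of Lemma \ref{lem:crude}}

Let $\xi_e$ indicate that the ends of $e$ differ, and let $q_e=(1-\theta_e)/2$ be its mean.
Then $q_e\le1/2$, $q_e$ is comparable to $\min(t_e,1)$, and its first three derivatives in $\mu$ are at most $Cq_e$ in absolute value.
So the first three derivatives of the log-probability of $\xi_e$ are bounded by $C(\xi_e+q_e)$.

Let $P^c$ and $\ell^c$ be the likelihood and log-likelihood of the independent variables $(\xi_e)_{e\in A}$.
The variable $\partial_B\ell^c$ is a sum of independent, bounded, centered terms with total variance at most $CL(B)$.
For $j=2,3$ we have $|\partial_B^j\ell^c|\le C\sum_{e\in B}(\xi_e+q_e)$.
Bernstein's inequality therefore gives $\|\partial_B^j\ell^c\|_k\le C_k(1+L(B))^{j/2}$ for $j=1,2,3$.

Let $P$ be the likelihood of $Y_A$, and put $b_j=\partial_B^jP/P$.
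Then $b_j=\Ef[\partial_B^jP^c/P^c\mid Y_A]$.
Expanding $\partial_B^jP^c/P^c$ in the derivatives of $\ell^c$ and using the inequalities of Jensen and H\"older, we get $\|b_j\|_k\le C_k(1+L(B))^{j/2}$.
The first three derivatives of $\ell_A$ are $b_1$, $b_2-b_1^2$ and $b_3-3b_1b_2+2b_1^3$.
This proves (b).

With $A=B=\tree$, Jensen's inequality also gives $I\le\Ef(\dot\ell^c)^2\le CL$ and
\[
\Ef_\mu\Big(\frac{P_\nu}{P_\mu}\Big)^2\le\prod_e\Big(1+\frac{(q_e(\nu)-q_e(\mu))^2}{q_e(\mu)(1-q_e(\mu))}\Big)\le e^{CL(\nu-\mu)^2},
\]
which is (a).

For (c), let $\sigma_1,\sigma_2$ be the states at the ends of $e$, let $Y_i$ be the data of $A$ on side $i$, and put $m_i=\Ef[\sigma_i\mid Y_i]$.
The likelihood of $Y_A$ is the product of those of $Y_1$ and $Y_2$, times $1+\theta_em_1m_2$. Thus
\[
\Delta_e\ell_A=\log\frac{1-\theta_em_1m_2}{1+\theta_em_1m_2}.
\]
If $t_e\ge1$, then $\theta_e\le e^{-2\ul\mu}$, and so $|\Delta_e\partial_B\ell_A|\le C\theta_e(t_e+|\partial_Bm_1|+|\partial_Bm_2|)$.
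Finally, $\partial_Bm_i=\mathrm{Cov}(\sigma_i,\partial_B\ell^c\mid Y_i)$ has $k$-norm at most $2\|\partial_B\ell^c\|_k$.

\subsection{Proof of Lemma \ref{lem:join}}

Let $P_i$ be the law of $Y_{A_i}$.
Given $\sigma_p$, the two data sets are independent with laws $(1+\sigma_pm_i)P_i$.
So $h=h_1+h_2$, and the joint law is $(1+m_1m_2)P_1P_2$.
The identity $\cosh h=(1+m_1m_2)\cosh h_1\cosh h_2$ now gives \eqref{eq:join} and \eqref{eq:product}.

Since $\Ef[m_i\mid\sigma_p]=\sigma_px_i$, we have $\Ef[\sigma_pm_i]=x_i$ and $\Ef[m_1m_2]=x_1x_2$.
For any function $F$ of $Y_A$, $x\ge2\Ef[\sigma_pF]-\Ef F^2$.
The choice $F=m_1+(1-x_1)m_2$ gives \eqref{eq:gain}.

\subsection{Proof of Lemma \ref{lem:blocks}}

Root $A$ at a vertex of degree one.
Choose a lowest edge which, together with its descendants, has size at least $L(A)/4$.
It has at most two child edges, so this size is less than $L(A)/2+1<3L(A)/4$.
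This subtree and its complement give the required split.

Each part has at most $3/4$ of the size of its parent.
So two blocks of one class cannot be nested, which gives (a).
Each member of $\mc P(b)$ has a parent of size greater than $b$, and hence has size greater than $b/4$.
The number of blocks of size greater than $b$ is $|\mc P(b)|-1$. This gives (b).

For (c), an edge of $A\setminus D$ can touch $D$ only at a vertex where $A$ or one of its sub-blocks was split.
There are fewer than $L(A)$ such vertices, because terminal blocks have size greater than $1$.
Each belongs to at most three blocks of the family, and contributes at most two edges to each of them.
So $\sum_DN_A(D)\le L(A)+6L(A)$.

\end{document}
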